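\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Rate of Second-Order Sliding\\ with a Nonconvex Cubic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find the oracle complexity of second-order sliding when one of the two summands is a nonconvex cubic polynomial. Let $f=g+h$ be convex, where $g$ is an unknown cubic and $h$ is a fully known convex function with $L$-Lipschitz third derivative. Let the starting point lie within distance $R$ of a minimizer and have gradient norm at most $LR^3$. One third-order query to $g$ solves this problem. We prove that after $N$ second-order queries the best dimension-independent error is $\Theta(LR^4N^{-11/2})$. The lower bound holds for randomized methods in sufficiently high dimension. The upper bound is attained by a deterministic method, with computations between queries not counted. The hyperfast method, which ignores the splitting, already has rate $N^{-5}$ up to logarithms. So the separation of oracle complexities that Kamzolov and Gasnikov obtained for two convex summands is almost entirely lost without convexity of $g$. More generally, for an oracle of even order $p$, a polynomial $g$ of degree $p+1$, a Lipschitz $(p+1)$-th derivative of $h$ and the analogous initial conditions, the optimal rate is $N^{-(3p+4)/2-1/p}$.
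\end{abstract}

\section{Introduction}
The complexity of minimizing a single highly smooth convex function is now well understood. If the $p$-th derivative is Lipschitz, methods of order $p$ based on the Monteiro--Svaiter scheme \cite{ms} converge with rate $O(N^{-(3p+1)/2})$ \cite{carmon,kg}. This rate is optimal for deterministic \cite{ass} and randomized \cite{garg,dorn} methods. Yu.~Nesterov \cite{superfast} observed that the third derivative of a convex function is controlled by its Hessian and by the Lipschitz constant of the third derivative. Hence third-order methods can be run with a second-order oracle. D.~Kamzolov and A.~Gasnikov \cite{hyperfast} used this to obtain the Hyperfast Second-Order Method, whose rate is $N^{-5}$ up to logarithmic factors. Recently Yu.~Dorn \cite{dorn} found the exact order of the total number of queries for this class. There are related results for higher orders \cite{an}, inexact Hessians \cite{inexact} and lazy Hessian updates \cite{lazy}.

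The second result of \cite{hyperfast} concerns sliding \cite{lan,combination}. Let $f=g+h$, where $g$ and $h$ are convex and their third derivatives have Lipschitz constants $L_{3,g}\le L_{3,h}$, and let $R$ be the distance to a solution. Then accuracy $\e$ is reached with
\begin{equation}\label{eq_kg}
\tilde O\big((L_{3,g}R^4/\e)^{1/5}\big)
\end{equation}
gradients and Hessians of $g$, where $\tilde O$ hides logarithms. In a basic application of sliding, statistical preconditioning \cite{hendrikx,sliding}, $h$ is a local loss and the difference $g=f-h$ is small but not convex. For first-order sliding this does no harm as long as $f$ is convex \cite{sliding}. It also does not affect the number of third-order queries to $g$ (see Lemma~\ref{lem_ms}). So it is natural to expect that \eqref{eq_kg} extends to nonconvex $g$.

In this paper, we show that it does not, and we find the exact answer in the most favorable case $L_{3,g}=0$. Then $g$ is a cubic polynomial, and one third-order query determines it. We give the method all of $h$ and assume that the initial gradient of $f$ has norm at most $L_{3,h}R^3$.\footnote{The second-order bounds in \cite{hyperfast,dorn} also depend on the size of lower derivatives.} We prove that the dimension-independent number of second-order queries to $g$ is
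\begin{equation}\label{eq_main}
\Theta\big((L_{3,h}R^4/\e)^{2/11}\big),\qquad 0<\e\le L_{3,h}R^4 .
\end{equation}
It is governed by the constant of the \emph{other} function, and the exponent $2/11$ is only slightly below the exponent $1/5$ obtained without sliding. The result also limits improvements of the hyperfast method itself. Knowing the fourth derivative of $f$ at every point is the same as knowing $f$ up to a cubic, and this knowledge improves the rate only from $N^{-5}$ to $N^{-11/2}$. For a single convex function, Hessians and third derivatives have the same complexity apart from an initial phase \cite{dorn}. The lower bounds of \cite{ass,garg,dorn} hide the whole objective, and the earlier methods do not use the knowledge of $h$ in this way. As far as we know, both bounds in \eqref{eq_main} are new. We prove them for every even order of the oracle.

The rest of the text has five sections. Section 2 states the problem and proves the lower bound. Section 3 presents a method with the matching rate. Section 4 combines these results. Section 5 applies the construction to statistical preconditioning, and Section 6 lists the questions that remain open.

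\section{Lower Bound for Sliding with a Nonconvex Term}
We use the Euclidean norm for vectors and the induced operator norm for tensors. The order $p\ge2$ is even and fixed. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

We study the problem
\[
f^*=\min_{x\in\R^n}f(x),\qquad f=g+h,
\]
with starting point $0$. For $L,R>0$ and $M\in(0,\infty]$, the class $\cF_p(M,L,R)$ consists of the pairs $(g,h)$, in any dimension $n$, such that
\begin{itemize}
\item $g$ is a polynomial of degree at most $p+1$ and $\|D^{p+1}g\|\le M$;
\item $h$ is convex and $D^{p+1}h$ is $L$-Lipschitz;
\item $f$ is convex, has a minimizer $x_*$ with $\|x_*\|\le R$, and $\|\nabla f(0)\|\le LR^{p+1}$.
\end{itemize}
A method knows $h$, $M$, $L$ and $R$. A query of order $p$ at any $x\in\R^n$ returns $g(x),Dg(x),\dots,D^pg(x)$. The queries and the output $\hat x$ are arbitrary measurable functions of the previous answers and of a random seed. Only queries are counted. We put
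\[
\omega=\frac{3p+4}{2}+\frac1p,\qquad
\mathcal E(N)=\min\left\{\frac{MR^{p+1}}{N^{(3p+1)/2}},\ \frac{LR^{p+2}}{N^{\omega}}\right\}.
\]
For $p=2$ we have $\omega=11/2$.

Our starting point is the classical chain $\sum_j|x_{j-1}-x_j|^{p+1}$, whose first coordinate is pulled by a linear term \cite{ass}. We drop the absolute values and place the resulting polynomial on a hidden branch of a tree. The function $h$ will restore convexity for all branches at once. To stay smooth, it has curvature in every direction in which the branch may continue, and this costs a linear penalty on each of about $N$ coordinates. The pulling force must exceed the sum of these penalties, which produces the extra factor $N^{-1/p}$.

We first prepare an embedding of the tree. Two vectors or subspaces are called \emph{$\mu$-orthogonal} if $|\la y,y'\ra|\le\mu$ for all unit vectors $y,y'$ in their respective spans. The orthogonal projectors onto $k$ pairwise $\mu$-orthogonal subspaces satisfy
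\begin{equation}\label{eq_bessel}
P_1+\dots+P_k\preceq(1+k\mu)I .
\end{equation}
Indeed, $\|\sum_iy_i\|^2\le(1+k\mu)\sum_i\|y_i\|^2$ when $y_i$ lies in the $i$-th subspace, and \eqref{eq_bessel} is the same bound for the adjoint map.

\begin{lemma}\label{lem_code}
Let $m\ge1$, $0<\mu\le1/100$ and $\kappa=\mu^2/16$. There is an integer $K=K(m,\mu)$ such that the following holds for all large $d$.
\begin{itemize}
\item[(a)] There is a set $\cC\subset\R^d$ of at most $e^d$ pairwise $\mu$-orthogonal unit vectors with
\begin{equation}\label{eq_subg}
\frac1{|\cC|}\sum_{v\in\cC}\exp\big(\kappa d\la v,y\ra^2\big)\le4\quad\text{for all }\|y\|\le1 .
\end{equation}
\item[(b)] The space $\R^{Kd}$ contains $\lfloor e^{md}\rfloor$ pairwise $\mu$-orthogonal subspaces of dimension $d$.
\end{itemize}
\end{lemma}
\begin{proof}
A uniformly random unit vector $v\in\R^d$ satisfies $\Pr(|\la v,y\ra|\ge t)\le2e^{-dt^2/2}$ for $\|y\|\le1$. Let $\cC$ consist of $\lceil e^{3\kappa d}\rceil$ independent such vectors. The probability that some pair is not $\mu$-orthogonal is $O(e^{6\kappa d-8\kappa d})$. For fixed $y$, the terms in \eqref{eq_subg} lie in $[1,e^{\kappa d}]$ and have mean at most $1+4\kappa/(1-2\kappa)\le2$. By Hoeffding's inequality their average exceeds $3$ with probability at most $\exp(-2e^{\kappa d})$. Take a union bound over a $(1/d)$-net of the unit ball with at most $(3d)^d$ points. Moving $y$ by $1/d$ changes each term by a factor of at most $e^{2\kappa}\le4/3$. This proves (a).

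For (b), take independent uniformly random subspaces. The largest inner product between unit vectors of two subspaces is at most twice the largest one between $(1/4)$-nets of their unit spheres. Such nets have at most $9^d$ points. So a given pair fails with probability at most $2\cdot81^de^{-Kd\mu^2/8}$, and a union bound applies when $K$ is large.
\end{proof}

The next lemma gives a function that convexifies any one of the links leaving a node. Its smoothness does not depend on the number of links.

\begin{lemma}\label{lem_gadget}
Let $\cC\subset\R^d$ be a finite set of pairwise $(1/100)$-orthogonal unit vectors. For $w=(a,z)\in\R\times\R^d$ put $t_v(w)=a-\la v,z\ra$. There are a constant $C_0\ge1$, depending only on $p$, and a $C^\infty$ function $G(w)\ge0$ such that for every $v\in\cC$:
\begin{itemize}
\item[(a)] $G(w)=0$ for $\|w\|\le100$, $\|D^{p+2}G\|\le C_0$, and $G(a,av)\le C_0$ for all $a\ge0$;
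\item[(b)] the Hessians of $G$ and of $G+t_v^{p+1}/(p+1)$ are positive semidefinite for $\|w\|>200$ and are at least $-C_0I$ everywhere;
\item[(c)] $G+t_v^{p+1}/(p+1)\ge(t_v)_+^{p+1}/(p+1)-C_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi$ be the convolution of $t_+^{p+2}$ with a smooth probability density supported in $[0,1]$. It is smooth, convex, nondecreasing and zero for $t\le0$. Moreover,
\begin{equation}\label{eq_phi}
\varphi^{(j)}(t)\ge(t-1)_+^{p+2-j}\quad(j\le2),\qquad
0\le\varphi^{(j)}(t)\le C|t|^{p+2-j}\quad(j\le p+2).
\end{equation}
Take smooth nondecreasing functions $\chi_0$ and $\chi_1$ that rise from $0$ to $1$ on $[100,200]$ and on $[0.6,0.65]$, respectively, and are constant elsewhere. With $\nu=\|w\|$ and $\sigma=\nu-\frac32a$, define
\[
G=\chi_0(\nu)\big(G_1+K_0\varphi(\sigma)\big),\qquad
G_1=\chi_1(a/\nu)\sum_{v\in\cC}\varphi(2-t_v),
\]
where $K_0$ is a large constant depending only on $p$.

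If $\nu\ge100$ and $a\ge0.6\nu$, then at most one $v$ has $t_v<2$. Indeed, here $a\ge60$ and $\|z\|\le4a/3$. Two such vectors would give $2a-4<\la v+v',z\ra\le\sqrt{2.02}\,\|z\|<1.9a$, that is, $a<40$. Since $\|D^j\nu\|\le C\nu^{1-j}$, the chain and product rules show that the $j$-th derivatives of $G_1$ and $\varphi(\sigma)$ have norm at most $C\nu^{p+2-j}$ for $\nu\ge100$ and $j\le p+2$. At $w=(a,av)$ with $a>0$ we have $\sigma<0$ and $t_v=0$, so $G\le\varphi(2)$. This proves (a). It also gives (b) and (c) on the ball $\nu\le200$.

Let $\nu>200$ and $a>0.65\nu$. Near such a point $G$ is a sum of convex functions, one of which is $\varphi(2-t_v)$. For $t\le0$, \eqref{eq_phi} gives $\varphi''(2-t)\ge(1+|t|)^p\ge p|t|^{p-1}$ and $\varphi(2-t)\ge|t|^{p+1}$. Thus $\varphi(2-t)+t^{p+1}/(p+1)$ is convex and at least $t_+^{p+1}/(p+1)$, and (b) and (c) follow.

Finally, let $\nu>200$ and $a\le0.65\nu$. Then $\sigma\ge\nu/40$ and $\sigma-1\ge\nu/50$. Write $y=y_\parallel+y_\perp$, where $y_\parallel$ is parallel and $y_\perp$ is orthogonal to $w$. From $\la\nabla\sigma,w\ra=\sigma$ and $\|\nabla\sigma\|\le5/2$ we get $\|y_\parallel\|\le40|\la\nabla\sigma,y\ra|+100\|y_\perp\|$. Therefore
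\[
D^2(\varphi\circ\sigma)[y]^2=\varphi''(\sigma)\la\nabla\sigma,y\ra^2+\frac{\varphi'(\sigma)}{\nu}\|y_\perp\|^2\ge c\nu^p\|y\|^2,
\qquad \varphi(\sigma)\ge c\nu^{p+2}.
\]
The Hessians of $G_1$ and $t_v^{p+1}$ have norm at most $C\nu^p$, and $|t_v|^{p+1}\le C\nu^{p+2}$. So (b) and (c) hold when $K_0$ is large.
\end{proof}

Now we build the hard problem. For a given $N\ge1$ put
\[
m=N+1,\qquad s=(2000C_0m)^{1/p},\qquad X=6ms,\qquad\rho=X\sqrt{m+1},\qquad\mu=c_0\rho^{-p-2},
\]
where $c_0$ is a small constant. Take $\cC$ and $K$ from Lemma~\ref{lem_code}. The nodes of the tree are the words $u\in\cC^j$ with $0\le j\le m$. Words with $j<m$ are inner nodes, and their children are the words $uv$, $v\in\cC$. Split $\R^n$, $n=1+mKd$, into a line spanned by a unit vector $e_\emptyset$ and $m$ orthogonal layers of dimension $Kd$. For each inner node $u$ of length $j$, choose an isometry $U_u$ from $\R^d$ onto a subspace $Z_u$ of layer $j+1$. By Lemma~\ref{lem_code}(b) we can make the subspaces $Z_u$ pairwise $\mu$-orthogonal. Put
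\[
e_{uv}=U_uv,\qquad w_u(x)=\big(\la e_u,x\ra,\ U_u^\top x\big).
\]
Distinct vectors $e_u$ are $\mu$-orthogonal, and those on one branch are orthonormal. Also $e_u\perp Z_u$, and $e_{u'}$ is $\mu$-orthogonal to $Z_u$ unless $u'$ is a child of $u$.

Fix a smooth function $\beta$ with $\beta(t)=0$ for $t\le200$, $0\le\beta''\le1$, and $\beta''(t)=1$ for $t\ge201$. Then $t^2-402t\le2\beta(t)\le t^2$ for $t\ge0$. Let $\chi(x)$ be a fixed smooth function of $\|x\|/\rho$ that equals $1$ for $\|x\|\le2\rho$ and $0$ for $\|x\|\ge3\rho$. Define
\begin{align*}
h_0(x)&=C_0\|x\|^2-2C_0\sum_u\beta(\la e_u,x\ra)+\sum_{u\text{ inner}}G(w_u(x)),\\
h(x)&=\chi(x)h_0(x)+K_1\varphi(\|x\|-\rho)+\rho^{-2}\|x\|^2-s^p\la e_\emptyset,x\ra .
\end{align*}
A similar cutoff with a convex penalty at distant points is used in \cite{dorn}. For a branch $(v_1,\dots,v_m)\in\cC^m$ and a symmetric tensor $W$ of order $p+1$, put $u_j=v_1\cdots v_j$, $u_0=\emptyset$, and
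\[
g(x)=\frac{T[x]^{p+1}}{p+1},\qquad T=\sum_{j=1}^mb_j^{\otimes(p+1)}+W,\qquad b_j=e_{u_{j-1}}-e_{u_j}.
\]
Note that $\la b_j,x\ra=t_{v_j}(w_{u_{j-1}}(x))$, and that $h$ depends neither on the branch nor on $W$.

\begin{lemma}\label{lem_instance}
There are constants $c_0$ and $K_1$, depending only on $p$, such that for every branch and every $W$ with $\|W\|\le\mu$:
\begin{itemize}
\item[(a)] $\|D^{p+1}g\|\le C$, $\|D^{p+2}h\|\le C$ and $\|\nabla f(0)\|\le\rho^{p+1}$;
\item[(b)] $h$ and $f=g+h$ are convex;
\item[(c)] $f$ has a minimizer, and $f(x)-f^*<ms^{p+1}$ implies $\|x\|<2\rho$ and $\la e_{u_m},x\ra>s$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\|x\|\le3\rho$. Call a node $u$ \emph{active} at $x$ if it lies on the branch, or $|\la e_u,x\ra|\ge1$, or it is inner and $\|U_u^\top x\|\ge1$. The terms of $h_0$ that belong to other nodes vanish near $x$. We take $c_0$ so small that $37\rho^2\mu\le1$. By \eqref{eq_bessel}, there cannot be $\lfloor18\rho^2\rfloor+1$ pairwise $\mu$-orthogonal subspaces on which $x$ has projections of norm at least $1$. So at most $36\rho^2+m+1\le37\rho^2$ nodes are active.

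(a) For a unit vector $y$ we have $\|w_u(y)\|\le1$. By Lemma~\ref{lem_gadget}(a) and \eqref{eq_bessel},
\[
|D^{p+2}h_0(x)[y]^{p+2}|\le C\sum_{u\text{ active}}\la e_u,y\ra^2+C\sum_{u\text{ active, inner}}\|U_u^\top y\|^2\le C .
\]
Near the origin $h_0=C_0\|x\|^2$. Taylor's formula and the product rule therefore give
\begin{equation}\label{eq_cut}
\|D^j(\chi h_0)\|\le C\rho^{p+2-j}\quad\text{on }\R^n,\qquad0\le j\le p+2 .
\end{equation}
The derivative of order $p+2$ of $\varphi(\|x\|-\rho)$ has norm at most $C$ by \eqref{eq_phi}. Since $\sum_j\la b_j,y\ra^2\le4$, we have $\|T\|\le2^{p+1}+1$. Finally, $\|\nabla f(0)\|=s^p\le\rho^{p+1}$.

(b) Let $\|x\|\ge2\rho$. Then $\|x\|-\rho-1\ge\|x\|/4$. So $\varphi(\|x\|-\rho)\ge c\|x\|^{p+2}$, and its Hessian is at least $c\|x\|^pI$. By \eqref{eq_cut} and the bound on $T$, a large $K_1$ ensures
\begin{equation}\label{eq_far}
\nabla^2h(x)\succeq0,\qquad\nabla^2f(x)\succeq0,\qquad f(x)>0\qquad\text{for }\|x\|\ge2\rho .
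\end{equation}

Let $\|x\|<2\rho$. Let $S$ be the set of nodes with $\la e_u,x\ra>200$, and let $Q$ be the set of active inner nodes with $\|w_u(x)\|\le200$. By Lemma~\ref{lem_gadget}(b), the Hessians of $h_0$ and of $h_0+\sum_j\la b_j,\cdot\ra^{p+1}/(p+1)$ at $x$ are at least
\[
C_0\Big(I-\sum_{u\in S}e_ue_u^\top-\sum_{u\in Q}e_ue_u^\top\Big)
+C_0\Big(I-\sum_{u\in S}e_ue_u^\top-\sum_{u\in Q}U_uU_u^\top\Big).
\]
If $u\in Q$, then neither $u$ nor any of its children is in $S$. So each bracket involves at most $37\rho^2$ pairwise $\mu$-orthogonal subspaces, and the whole expression is at least $-74C_0\rho^2\mu I$. The tensor $W$ contributes a Hessian of norm at most $p\mu(2\rho)^{p-1}$. For small $c_0$, both are absorbed by the Hessian $2\rho^{-2}I$ of the quadratic term in $h$.

(c) For small $c_0$ we have $|W[x]^{p+1}|\le1$ when $\|x\|\le2\rho$. Consider $\bar x=X\sum_{j=0}^me_{u_j}$, which has norm $\rho$. All $\la b_j,\bar x\ra$ vanish. For inner nodes off the branch, $\|w_u(\bar x)\|\le2\mu X\le100$. On the branch, $w_{u_{j-1}}(\bar x)=(X,Xv_j)$. Hence
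\[
f(\bar x)\le402C_0(m+1)X+C_0m+2-s^pX\le-\tfrac12s^pX=-3ms^{p+1}.
\]
Together with \eqref{eq_far}, this shows that a minimizer exists and settles the case $\|x\|\ge2\rho$.

Let $\|x\|<2\rho$ and $\la e_{u_m},x\ra\le s$. By \eqref{eq_bessel},
\[
C_0\|x\|^2-2C_0\sum_u\beta(\la e_u,x\ra)\ge-37C_0\rho^2\mu\|x\|^2\ge-\rho^{-2}\|x\|^2 .
\]
Put $t_j=\la b_j,x\ra$, so that $\la e_\emptyset,x\ra\le\sum_jt_j+s$. Lemma~\ref{lem_gadget}(c) gives
\[
f(x)\ge\sum_{j=1}^m\Big(\frac{(t_j)_+^{p+1}}{p+1}-s^pt_j\Big)-s^{p+1}-C_0m-1
\ge-(m+1)s^{p+1}-2C_0m\ge-2ms^{p+1}.
\]
So $f(x)-f^*\ge ms^{p+1}$.
\end{proof}

It remains to hide the end of the branch. Let $v_1,\dots,v_m$ be independent and uniform on $\cC$. Let $\Gamma$ be an independent standard Gaussian vector in the space of symmetric tensors of order $p+1$ with the Frobenius norm $\|\cdot\|_F$. Its value on any $p+1$ unit vectors has variance at most $1$. A union bound over a $\frac1{2(p+1)}$-net of the sphere in each argument gives $\|\Gamma\|\le C_1\sqrt n$ with probability at least $1/2$, where $C_1$ depends only on $p$. We take
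\[
W=\zeta\Gamma,\qquad\zeta=\frac{\mu}{C_1\sqrt n}.
\]
The next proof shows that each query multiplies the available information by a bounded factor. This idea comes from lower bounds for spiked random matrices \cite{simchowitz}. Gaussian perturbations are also used in the lower bounds of \cite{dorn}.

\begin{lemma}\label{lem_info}
For this random $g$, the output of any method with $N$ queries of order $p$ satisfies
\[
\Pr\big(\|\hat x\|<2\rho\ \text{ and }\ \la e_{u_m},\hat x\ra>s\big)\le C_{p,N}/d,
\]
where $C_{p,N}$ depends only on $p$ and $N$.
\end{lemma}
\begin{proof}
We may fix the seed. The answer at $x$ is determined by $x$ and the contraction $T[x]$, which is linear in $x$. By Gram--Schmidt orthogonalization, we may therefore assume that the method adaptively chooses orthonormal vectors $y_1,\dots,y_N$ and receives $T[y_t]$ at step $t$.

Write tensors in an orthonormal basis that begins with $y_1,\dots,y_t$. Let $\Pi_t$ be the orthogonal projector that keeps the entries whose smallest index is $t$. The new part of the answer at step $t$ is $O_t=\Pi_tT$. The projectors $\Pi_t$ are mutually orthogonal, and $\Pi_t$ is determined by $O_{<t}$. By induction, given the branch and $O_{<t}$, the unobserved part of $\Gamma$ is still standard Gaussian. Thus $O_t$ is conditionally Gaussian with mean $\Pi_t\sum_jb_j^{\otimes(p+1)}$ and covariance $\zeta^2\Pi_t$. Moreover,
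\begin{equation}\label{eq_signal}
\|\Pi_tb_j^{\otimes(p+1)}\|_F^2\le(p+1)\|b_j\|^{2p}\la b_j,y_t\ra^2=(p+1)2^p\la b_j,y_t\ra^2 .
\end{equation}

Consider the conditional mutual information $I_t=I(v_{>t};O_{\le t}\mid v_{\le t})$, with $I_0=0$. The number $I_{t-1}$ is the relative entropy of the law of $(v_1,\dots,v_m,O_{<t})$ with respect to the law in which $v_{\ge t}$ is replaced by an independent copy. Let $j\ge t$, and let $y$ be a function of $O_{<t}$ with $\|y\|\le1$. We have $\la e_{u_j},y\ra=\la v_j,U_{u_{j-1}}^\top y\ra$. Under the second law, $v_j$ is uniform and independent of $U_{u_{j-1}}^\top y$. So \eqref{eq_subg} and the Donsker--Varadhan inequality give
\begin{equation}\label{eq_dv}
\kappa d\,\E\la e_{u_j},y\ra^2\le I_{t-1}+\ln4,\qquad 1\le t\le j\le m .
\end{equation}

By the chain rule,
\[
I_t=I(v_{>t};O_{<t}\mid v_{\le t})+I(v_{>t};O_t\mid v_{\le t},O_{<t}),
\]
and the first term is at most $I_{t-1}$. To bound the second, compare the law of $O_t$ with the Gaussian law that has the same covariance and mean $\Pi_t\sum_{j\le t}b_j^{\otimes(p+1)}$. This reference law depends only on $v_{\le t}$ and $O_{<t}$. The vectors $b_j$ with $j>t$ involve only $e_{u_t},\dots,e_{u_m}$. Hence \eqref{eq_signal} and \eqref{eq_dv} yield
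\[
I_t\le I_{t-1}+\frac1{2\zeta^2}\,\E\Big\|\Pi_t\sum_{j>t}b_j^{\otimes(p+1)}\Big\|_F^2
\le I_{t-1}+\frac{Cm^2n}{\mu^2\kappa d}\,(I_{t-1}+\ln4).
\]
Since $n/d\le1+mK$, the number $I_N$ is bounded in terms of $p$ and $N$ alone. Now apply \eqref{eq_dv} with $t=j=m$ and $y=\hat x/\max\{\|\hat x\|,2\rho\}$, and use Markov's inequality.
\end{proof}

These lemmas give the lower bound.

\begin{theorem}\label{thm_lower}
Let $p\ge2$ be even, $N\ge1$, $L,R>0$ and $M\in(0,\infty]$. There are a dimension $n=n(p,N)$ and a $C^\infty$ function $h$ on $\R^n$ with the following property. For every randomized method that knows $h$ and makes $N$ queries of order $p$, there is $g$ with $(g,h)\in\cF_p(M,L,R)$ such that
\[
f(\hat x)-f^*\ge c\,\mathcal E(N)\qquad\text{with probability at least }1/2 .
\]
\end{theorem}
\begin{proof}
Choose $d$ so large that the probability in Lemma~\ref{lem_info} is at most $1/4$. Conditionally on $\|W\|\le\mu$ it is at most $1/2$. By Lemma~\ref{lem_instance}(c), for every method there are a branch and a tensor $W$ with $\|W\|\le\mu$ on which the error is at least $ms^{p+1}$ with probability at least $1/2$.

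Replace $g(x)$ and $h(x)$ by $\lambda g(x/\ell)$ and $\lambda h(x/\ell)$, where
\begin{equation}\label{eq_scale}
\ell=\frac R{2\rho},\qquad\lambda=c\min\{M\ell^{p+1},L\ell^{p+2}\}.
\end{equation}
For small $c$, Lemma~\ref{lem_instance} shows that the new pair is in $\cF_p(M,L,R)$. Since $\rho\le Csm^{3/2}$, the error bound becomes
\[
\lambda ms^{p+1}\ge c\min\left\{\frac{MR^{p+1}}{m^{(3p+1)/2}},\ \frac{LR^{p+2}}{s\,m^{(3p+4)/2}}\right\}.
\]
It remains to use $m\le2N$ and $s\le CN^{1/p}$.
\end{proof}

\section{Contracting Proximal Method with Secant Models}
In this section, we reach the rate $N^{-\omega}$ with no bound on $M$. We use the contracting proximal step of N.~Doikov and Yu.~Nesterov \cite{contracting} and the damping of Y.~Carmon et al.\ \cite{carmon}. The new ingredient is the estimate function. Usually it accumulates linear models $\la\nabla f(w),d\ra$. We accumulate the secant models $(f(w+\alpha d)-f(w))/\alpha$ with a small $\alpha>0$. Then the estimate function is convex and much smoother than $f$, but it contains a multiple of the unknown tensor $D^{p+1}g$. So its own curvature controls the error that this tensor causes in the next step.

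The control comes from the following version of Nesterov's inequality \cite{superfast}. Here we need $p$ to be even.

\begin{lemma}\label{lem_line}
Let $\psi$ be $1$-strongly convex with $\Lambda$-Lipschitz $D^{p+1}\psi$. Fix $z$ and put $B(d)=\psi(z+d)-\psi(z)-\la\nabla\psi(z),d\ra$. Let $0<\eta\le1$ and $\Lambda\|d\|^p\le\eta^2$. Then
\begin{itemize}
\item[(a)] $B(\tau d)\le C\tau^2B(d)$ for $|\tau|\le1$;
\item[(b)] $|E(d)|\le C\eta B(d)$ for every homogeneous polynomial $E$ of degree $p+1$ such that $B+E\ge0$ on $\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $B(d)\ge\|d\|^2/2$, Taylor's formula gives numbers $c_j$ such that
\[
\Big|B(\tau d)-\sum_{j=2}^{p+1}c_j\tau^j\Big|\le\eta^2B(d)\,\tau^{p+2}\qquad\text{for all }\tau\in\R .
\]
On $[0,1]$ we have $0\le B(\tau d)\le B(d)$, so the polynomial is bounded there by $2B(d)$. All norms on polynomials of degree at most $p+1$ are equivalent. Hence $|c_j|\le CB(d)$, which proves (a).

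Both $B(\tau d)$ and $B(\tau d)+\tau^{p+1}E(d)$ are nonnegative. Evaluate them at $\tau=\pm1/\eta$. Since $p+1$ is odd, both $\xi=c_{p+1}$ and $\xi=c_{p+1}+E(d)$ satisfy $|\xi|\eta^{-p-1}\le CB(d)\eta^{-p}$. This proves (b).
\end{proof}

The method is given in Algorithm~\ref{alg}. For a function $F$ and the sequences generated by the method, we write
\begin{multline*}
\psi_t^F(z)=\tfrac12\|z\|^2+A_0\big(F(z)-F(0)-\la\nabla F(0),z\ra\big)\\
+\sum_{i<t}\frac{a_i}{\alpha_i}\Big(F\big(w_i+\alpha_i(z-z_{i+1})\big)-F(w_i)\Big),
\end{multline*}
and $\psi_t=\psi_t^f$.

\begin{algorithm}[H]
\caption{Contracting Proximal Method with Secant Models}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $h$, $L$, $R$, $N$ and a small constant $\eta\in(0,1]$ that depends only on $p$.
\STATE Set $x_0=z_0=0$, $A_0=\eta^2/(L(9R)^p)$ and $r=3R/\sqrt N$.
\FOR{$t=0$ \TO $N-1$}
\STATE Query $g$ at $z_t$. Choose a polynomial $\hat g$ of degree at most $p+1$ that agrees with all answers so far and makes $\hat f=\hat g+h$ convex. Put
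\[
\hat\psi=\psi_t^{\hat f},\qquad B(d)=\hat\psi(z_t+d)-\hat\psi(z_t)-\la\nabla\hat\psi(z_t),d\ra .
\]
\STATE Set $k_t=(A_t/A_0)^{1/\omega}$, $\theta_t=1/(2k_t)$, $\alpha_t=\theta_t^{(p+1)/p}$, $\bar A_t=A_t/(1-\theta_t)$, and
\[
z(\gamma)=\argmin_z\big\{\hat\psi(z)+\gamma\bar A_t\hat f\big((1-\theta_t)x_t+\theta_tz\big)\big\},\qquad\gamma\in[0,1].
\]
\STATE If $B(z(1)-z_t)\le r^2$, take $\gamma_t=1$ (a full step). Otherwise take the smallest $\gamma_t\in(0,1)$ with $B(z(\gamma_t)-z_t)=r^2$ (a damped step).
\STATE Set $z_{t+1}=z(\gamma_t)$, $w_t=(1-\theta_t)x_t+\theta_tz_{t+1}$, $a_t=\gamma_t\theta_t\bar A_t$, $A_{t+1}=A_t+a_t$, and
\[
x_{t+1}=\frac{(1-\gamma_t)A_tx_t+\gamma_t\bar A_tw_t}{A_{t+1}}.
\]
\ENDFOR
\RETURN $x_N$
\end{algorithmic}
\end{algorithm}

The admissible polynomials $\hat g$ form a closed convex set that contains $g$. For definiteness, we take the one whose coefficient vector has the least norm. The existence of $\gamma_t$ is proved in Lemma~\ref{lem_step}. Note that $A_{t+1}=(1-\gamma_t)A_t+\gamma_t\bar A_t$.

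\begin{lemma}\label{lem_est}
Let $(g,h)\in\cF_p(\infty,L,R)$. As long as the iterates are defined:
\begin{itemize}
\item[(a)] $\psi_t(x_*)+A_t(f(x_t)-f^*)\le R^2$;
\item[(b)] $k_t\le k_{t+1}\le k_t+1$, and a full step gives $k_{t+1}\ge k_t+1/(2\omega)$;
\item[(c)] at each iteration, $\hat\psi$ is $1$-strongly convex and $D^{p+1}\hat\psi$ is $\Lambda$-Lipschitz with $\Lambda(3r)^p\le\eta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $t=0$ the left side is at most $R^2/2+A_0LR^{p+2}\le R^2$. Since $\alpha_t\le\theta_t$, the point
\[
w_t+\alpha_t(x_*-z_{t+1})=\Big(1-\frac{\alpha_t}{\theta_t}\Big)w_t+\frac{\alpha_t}{\theta_t}\big((1-\theta_t)x_t+\theta_tx_*\big)
\]
is a convex combination of $w_t$, $x_t$ and $x_*$. By convexity of $f$,
\begin{align*}
\psi_{t+1}(x_*)-\psi_t(x_*)&\le\gamma_tA_t(f(x_t)-f^*)-\gamma_t\bar A_t(f(w_t)-f^*)\\
&\le A_t(f(x_t)-f^*)-A_{t+1}(f(x_{t+1})-f^*).
\end{align*}

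(b) We have $k_t\le k_{t+1}\le k_t(1-\theta_t)^{-1/\omega}$, and the second inequality is an equality for a full step. It remains to use $1+\theta/\omega\le(1-\theta)^{-1/\omega}\le1+2\theta$ for $0\le\theta\le1/2$.

(c) Strong convexity follows from convexity of $\hat f$. We can take $\Lambda=L(A_0+\sum_{i<t}a_i\alpha_i^{p+1})$. Here $a_i\le A_i/k_i=A_0k_i^{\omega-1}$ and $\alpha_i^{p+1}\le k_i^{-(p+1)^2/p}$. Since $\omega=(p+1)^2/p+p/2$ and $k_i\le N$, each product is at most $A_0N^{p/2-1}$. As $t\le N-1$, we get $\Lambda\le LA_0N^{p/2}=\eta^2/(3r)^p$.
\end{proof}

The next lemma shows that a step computed for $\hat f$ is almost exact for $f$.

\begin{lemma}\label{lem_step}
If $\eta$ is small enough in terms of $p$, then all iterations are well defined and
\[
\psi_t(z_t)-\min\psi_t\le R^2/N,\qquad0\le t\le N.
\]
Moreover, every damped step satisfies $\psi_{t+1}(z_{t+1})\ge\psi_t(z_t)+r^2/2$.
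\end{lemma}
\begin{proof}
We prove by induction that
\begin{equation}\label{eq_ind}
\psi_t(z_t)-\min\psi_t\le C_2\eta r^2,
\end{equation}
where $C_2=C_2(p)$ is specified below and $\eta$ is so small that $C_2\eta\le1/9$. For $t=0$ the left side is zero. Assume \eqref{eq_ind} at iteration $t$.

The derivatives of $P=g-\hat g$ of orders $0,\dots,p$ vanish at $z_0=0,z_1,\dots,z_t$. So $P$ is homogeneous of degree $p+1$, and $D^{p+1}P[z_i]=D^pP(z_i)=0$. Hence $P$ is invariant under translations by the linear span of $z_0,\dots,z_t$. This span contains $x_t$ and all $w_i$ with $i<t$. Therefore
\[
\psi_t(z_t+d)-\hat\psi(z_t+d)=E(d):=bP(d),\qquad b=A_0+\sum_{i<t}a_i\theta_i^{p+1}\ge A_t\theta_t^{p+1}.
\]
With $e=\nabla\psi_t(z_t)=\nabla\hat\psi(z_t)$ we obtain
\begin{equation}\label{eq_expand}
\psi_t(z_t+d)=\psi_t(z_t)+\la e,d\ra+B(d)+E(d).
\end{equation}
Convexity of $\psi_t$ gives $B+E\ge0$. By Lemma~\ref{lem_est}(c), we can apply Lemma~\ref{lem_line} to $\hat\psi$ and any displacement of norm at most $3r$.

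First, let $d$ be any vector with $B(d)=r^2$, so that $\|d\|\le\sqrt2\,r$. Apply \eqref{eq_ind} and \eqref{eq_expand} at the point $z_t+\sqrt\eta\,d$. Lemma~\ref{lem_line} gives $-C_2\eta r^2\le\sqrt\eta\,\la e,d\ra+C\eta r^2$. Thus $\la e,d\ra\ge-C\sqrt\eta\,r^2$, and also $|E(d)|\le C\eta r^2$. For small $\eta$ it follows that
\[
\hat\psi(z_t+d)\ge\hat\psi(z_t)+r^2/2,\qquad\psi_t(z_t+d)\ge\psi_t(z_t)+r^2/2 .
\]
By the first inequality and convexity, the minimizer $z(0)$ of $\hat\psi$ satisfies $B(z(0)-z_t)<r^2$. The path $z(\gamma)$ is continuous by strong convexity, so $\gamma_t$ exists. The second inequality proves the claim about damped steps, because $\psi_{t+1}(z_{t+1})=\psi_t(z_{t+1})$.

Now let $d=z_{t+1}-z_t$, so that $B(d)\le r^2$. Put
\[
B'(v)=\hat\psi(z_{t+1}+v)-\hat\psi(z_{t+1})-\la\nabla\hat\psi(z_{t+1}),v\ra .
\]
The optimality condition for $z_{t+1}$ is $\nabla\hat\psi(z_{t+1})+a_t\nabla\hat f(w_t)=0$. By the invariance of $P$, we have $\nabla f(w_t)-\nabla\hat f(w_t)=\theta_t^p\nabla P(d)$. At the point $z_{t+1}+v$, the new term of $\psi_{t+1}$ is at least $a_t\la\nabla f(w_t),v\ra$. Combining these facts, we get
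\begin{equation}\label{eq_new}
\psi_{t+1}(z_{t+1}+v)-\psi_{t+1}(z_{t+1})\ge B'(v)+E(d+v)-E(d)+\frac{a_t\theta_t^p}{b}\la\nabla E(d),v\ra,
\end{equation}
where $a_t\theta_t^p\le2A_t\theta_t^{p+1}\le2b$.

Let $B'(v)\le r^2$ and $0\le\tau\le1$. Then $\|d+\tau v\|\le3r$. Lemma~\ref{lem_line}(a) at the point $z_{t+1}$ gives
\[
B(d+\tau v)\le B(d+\tau v)+B(d-\tau v)=2B(d)+B'(\tau v)+B'(-\tau v)\le Cr^2 .
\]
By Lemma~\ref{lem_line}(b), the polynomial $\tau\mapsto E(d+\tau v)$ is bounded by $C\eta r^2$ on $[0,1]$. So its coefficients, including $\la\nabla E(d),v\ra$, are bounded by $C\eta r^2$. Hence the right side of \eqref{eq_new} is at least $B'(v)-C_2\eta r^2$. This defines $C_2$, and the estimate does not use the constant in the induction hypothesis. The last expression is positive when $B'(v)=r^2$. By convexity, $\psi_{t+1}$ attains its minimum at a point $z_{t+1}+v$ with $B'(v)<r^2$. This proves \eqref{eq_ind} for $t+1$.
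\end{proof}

It remains to count the damped steps.

\begin{theorem}\label{thm_upper}
Let $p\ge2$ be even and $(g,h)\in\cF_p(\infty,L,R)$. In every dimension, Algorithm~\ref{alg} makes $N$ queries of order $p$ to $g$ and returns a point with
\[
f(x_N)-f^*\le\frac{CLR^{p+2}}{N^{\omega}}.
\]
\end{theorem}
\begin{proof}
Let $J$ be the number of damped steps. By Lemma~\ref{lem_step}, each of them increases $\psi_t(z_t)$ by at least $9R^2/(2N)$. Any other step satisfies $\psi_{t+1}(z_{t+1})=\psi_t(z_{t+1})\ge\psi_t(z_t)-R^2/N$. Since $\psi_0(z_0)=0$,
\[
\psi_N(x_*)\ge\psi_N(z_N)-\frac{R^2}N\ge\frac{5JR^2}N-2R^2 .
\]
Lemma~\ref{lem_est}(a) now gives $A_N(f(x_N)-f^*)+5JR^2/N\le3R^2$. So at least $2N/5$ steps are full, and $k_N\ge N/(5\omega)$ by Lemma~\ref{lem_est}(b). Finally, $f(x_N)-f^*\le3R^2/(A_0k_N^\omega)$.
\end{proof}

\section{Optimal Complexity of Sliding}
The first term of $\mathcal E(N)$ is attained by a known scheme. We use the following case of \cite[Theorem 1]{carmon}; see also \cite[Lemma 2.2]{dorn}. Let $f$ be convex and differentiable, with a minimizer within distance $R$ of the starting point. Let $q\ge2$ and $H>0$. Suppose that for every $y$ we can find $x$ and $\nabla f(x)$ with
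\begin{equation}\label{eq_ms}
\big\|\nabla f(x)+H\|x-y\|^{q-1}(x-y)\big\|\le\tfrac12H\|x-y\|^q .
\end{equation}
Then $k$ such steps give error $O(HR^{q+1}k^{-(3q+1)/2})$, with a constant depending only on $q$.

\begin{lemma}\label{lem_ms}
Let $f=g+h$ be convex and differentiable, with a minimizer of norm at most $R$. Let $h$ be known, and let $D^qg$ be $L_{q,g}$-Lipschitz, where $q\ge2$ and $L_{q,g}>0$. Then $N$ queries of order $q$ to $g$ give error $O(L_{q,g}R^{q+1}N^{-(3q+1)/2})$.
\end{lemma}
\begin{proof}
Let $\Omega_q(g,y;x)$ be the Taylor polynomial of $g$ of order $q$ at $y$. Put $H=2L_{q,g}/q!$ and consider the model
\[
\Omega_q(g,y;x)+h(x)+\frac H{q+1}\|x-y\|^{q+1}.
\]
It exceeds $f(x)$ by between one and three times $L_{q,g}\|x-y\|^{q+1}/(q+1)!$, so it has a global minimizer $x$. The optimality condition and the bound $\|\nabla g(x)-\nabla\Omega_q(g,y;x)\|\le L_{q,g}\|x-y\|^q/q!$ give \eqref{eq_ms}. Each step takes two queries. For $N=1$, return the minimizer of the model at $y=0$.
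\end{proof}

We now run whichever of the two methods has the better guarantee and compare with Theorem~\ref{thm_lower}.

\begin{theorem}\label{thm_main}
Let $p\ge2$ be even and $N\ge1$. Consider methods that know $h$ and make $N$ queries of order $p$ to $g$. The smallest error that can be guaranteed on $\cF_p(M,L,R)$ in all dimensions is
\[
\Theta\left(\min\left\{\frac{MR^{p+1}}{N^{(3p+1)/2}},\ \frac{LR^{p+2}}{N^{(3p+4)/2+1/p}}\right\}\right),
\]
with constants depending only on $p$. This holds both for deterministic methods and for randomized methods with success probability $2/3$.
\end{theorem}

For $p=2$ and $M=\infty$ we obtain \eqref{eq_main}. A cubic satisfies every bound on $L_{3,g}$. So for any $L_{3,g}\ge0$, second-order sliding with nonconvex $g$ needs $\Omega((L_{3,h}R^4/\e)^{2/11})$ queries to $g$, however many queries to $h$ are made. The logarithms hidden in \eqref{eq_kg} cannot account for this. By \eqref{eq_cut} and \eqref{eq_scale}, the gradients and Hessians of our functions on the ball of radius $R$ are $O(L_{3,h}R^3)$ and $O(L_{3,h}R^2)$.

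\section{Application to Statistical Preconditioning}
In distributed learning, a server holds a local loss $h$ and learns about the full loss $f$ through communication rounds \cite{hendrikx,sliding}. The data are assumed to be similar, so $g=f-h$ is small together with its derivatives. Suppose that one round returns the derivatives of $f$, or equivalently of $g$, up to a fixed order at one point. A nonzero cubic is not small on the whole space, but we can truncate it. The next statement concerns the worst case under the similarity bounds; we do not assume a sampling model.

\begin{theorem}
Consider convex functions $h$ and $f=g+h$ such that $h$ is known, $D^3h$ is $L$-Lipschitz, $f$ has a minimizer of norm at most $R$, and $g\in C^4$ satisfies
\[
\|D^jg(x)\|\le\delta R^{4-j}\qquad\text{for all }x\in\R^n\text{ and }0\le j\le4 .
\]
Let $\delta>0$ and $1\le N\le\sqrt{L/\delta}$. After $N$ second-order rounds, the smallest error that can be guaranteed in all dimensions is $\Theta(\delta R^4N^{-7/2})$, both deterministically and with probability $2/3$. After $N$ third-order rounds it is $O(\delta R^4N^{-5})$.
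\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem_ms} with $q=2$ and $q=3$. For the lower bound, take $p=2$ and $M=\delta R$ in Section 2, and replace $g$ by $\chi g$ before scaling. We have $\|D^j(\chi g)\|\le C\rho^{3-j}$ for $j\le4$. The objective is unchanged on the ball of radius $2\rho$, and \eqref{eq_far} still holds for large $K_1$. Hence parts (b) and (c) of Lemma~\ref{lem_instance} remain valid. An answer for $\chi g$ can be computed from the answer for $g$, so Lemma~\ref{lem_info} also applies. After the scaling \eqref{eq_scale} with a small constant $c$, the $j$-th derivative of the truncated function has norm at most $C\lambda\ell^{-j}\rho^{3-j}\le\delta R^{4-j}$. Finally, $\mathcal E(N)=\delta R^4N^{-7/2}$ for $N\le\sqrt{L/\delta}$.
\end{proof}

In this range, communicating Hessians gives only the classical second-order exponent $7/2$, while communicating third derivatives gives the exponent $5$.

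\section{Conclusion}
We have shown that convexity of the summand $g$ is essential for hyperfast second-order sliding. When $g$ is a cubic, $h$ is known and the initial gradient is bounded as above, the optimal dimension-independent rate is $N^{-11/2}$, and it is governed by the smoothness of $h$. For an oracle of even order $p$, the corresponding exponent exceeds the black-box exponent $(3p+4)/2$ of order $p+1$ by exactly $1/p$.

Three questions remain open. First, for a nonconvex $g$ with $0<L_{3,g}\ll L_{3,h}$, the number of second-order queries lies between $\Omega((L_{3,h}R^4/\e)^{2/11})$ and $\tilde O((L_{3,h}R^4/\e)^{1/5})$, and we do not know its exact dependence on $L_{3,g}$. Second, our proof of the lower bound needs a dimension that is at least exponential in $N$. Third, Algorithm~\ref{alg} is optimal in queries to $g$, but we do not bound the cost of choosing $\hat g$ or of working with $h$. It would be interesting to reach the same rate with only $\tilde O((L_{3,h}R^4/\e)^{1/5})$ queries to $h$.

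\end{document}
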